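# On the Growth of Trace Distance under Approximate Probabilistic Bisimulation with Recovery and Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Abate proved that the $k$-step traces of $\varepsilon$-bisimilar states in a labelled Markov chain are within total variation $1-(1-\varepsilon)^k$. This work refines their theorem by two one-step parameters. The first, $\rho$, bounds the probability that equally labelled states fail to move to related states. The second, $\eta$, bounds from below the probability of each possible next label. Every $\varepsilon$-bisimulation admits $\rho=1$ and $\eta=0$. For all $k\ge1$, $\varepsilon\le\rho\le1$ and $\eta\le1/2$, and over arbitrary measurable state spaces, we determine the worst-case trace distance up to absolute constant factors. For fixed $\rho<1$ and $\eta>0$ it grows sublinearly: as $\varepsilon\sqrt k$ if $\rho^2<\eta$, as $\varepsilon\sqrt{k\log k}$ if $\rho^2=\eta$, and as $\varepsilon k^{1-\log\rho/\log\eta}$ if $\rho^2>\eta$. If $\rho=1$ or $\eta=0$, linear growth cannot be avoided. In the sublinear cases, the result reduces the size of finite abstractions of Lipschitz continuous-state models by a power of the horizon.

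## 1 Introduction

An approximate model is usually certified one transition at a time, but it is used to answer questions about long executions. Its value therefore depends on how quickly the one-step error accumulates. For labelled Markov chains (LMCs), a standard one-step certificate is the $\varepsilon$-bisimulation of Desharnais, Laviolette and Tracol [5]. Bian and Abate [2] showed that it bounds the total variation $d_k$ between $k$-step traces by $1-(1-\varepsilon)^k$. This guarantee expires after about $1/\varepsilon$ steps.

Their bound is attained, so it cannot be lowered as a function of $\varepsilon$ and $k$ alone. In the example that attains it, one chain produces a label that the other never produces. Many stochastic models behave differently: any label can occur by chance, and runs that have drifted apart can meet again. An observer of such a model has to gather statistical evidence, which takes longer.

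In this paper we quantify this effect. Suppose that equally labelled states can be moved to related states with probability at least $1-\rho$ (*recovery*), and that every possible next label has probability at least $\eta$ (*label noise*). For $\varepsilon\le\rho\le1$ and $\eta\le1/2$ we prove

$$d_k\le\min\{1-(1-\varepsilon)^k,\ 60\,\varepsilon\,\Gamma(k)\},$$

where $\Gamma$ is an explicit function of $k,\rho,\eta$. For every such choice of parameters we give a five-state LMC with $d_k\ge\min\{1,\varepsilon\Gamma(k)\}/4000$ for all $k\ge1$. For fixed $\rho>0$ and $\eta$ this yields the following orders, where $\theta=1-\log\rho/\log\eta$.

| Parameters | Worst-case $d_k$ (capped at 1) | Horizon of the guarantee |
|---|---|---|
| $\rho=1$ or $\eta=0$ | $\varepsilon k$, as in [2] | $\varepsilon^{-1}$ |
| $0<\eta<\rho^2<1$ | $\varepsilon k^{\theta}$, with $\frac12<\theta<1$ | $\varepsilon^{-1/\theta}$ |
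| $\rho^2=\eta$ | $\varepsilon\sqrt{k\log k}$ | $\varepsilon^{-2}/\log(1/\varepsilon)$ |
| $\rho^2<\eta$ | $\varepsilon\sqrt k$ | $\varepsilon^{-2}$ |

As in [2], the state space is an arbitrary measurable space, the relation need not be transitive, and the bounds do not depend on the number of states.

**Related Work.** Within verification, the closest result is [2]. A bound of the same form holds for approximate simulations of general Markov decision processes [7]. Spork et al. [12] use the bound of [2] for finite horizons. For unbounded reachability they show that a bound of Haesaert et al., linear in an expected hitting time, is tight. Continuous-time models are treated in [13]. The bisimilarity pseudometric also bounds trace distance [4]. The discrete-time bounds just listed all charge the probability that a step-by-step matching of two runs fails. Theorem 5 shows that such an argument cannot give our result.

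Within probability and statistics, square-root growth is classical for independent samples and for fully observed chains with transition probabilities bounded below. It follows from the chain rule for relative entropy and Pinsker's inequality. Related estimates hold for two-state hidden Markov models under positivity and mixing assumptions [1]. An $\varepsilon$-bisimulation, however, does not bound the relative entropy between kernels. Dobrushin's contraction coefficient, on which our parameter $\rho$ is modelled, has been used to control single-time distributions [11] and filter stability [10]. We know of no earlier sublinear bound on whole traces under our hypotheses.

Our extremal example is a version of Gilbert's burst-noise model [6]. We also borrow from the study of hidden coin tossing [8, 9] the strategy of using second moments of a likelihood ratio in one direction and long runs of one symbol in the other. Truncating a likelihood ratio before taking its second moment is a standard device in detection theory.

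**Structure of this article.** Section 2 recalls the model and the theorem of [2]. Section 3 defines recovery and label noise. Section 4 contains the main theorem and its tightness. Sections 5 and 6 apply it to continuous-state models. Section 7 shows that two natural substitutes for recovery are insufficient. The longer proofs are given in full in the Appendix.

## 2 Preliminaries

### 2.1 Labelled Markov Chains

**Definition 1 (LMC).** An LMC $\mathcal M=(S,\Sigma,\tau,L)$ consists of a measurable space $(S,\Sigma)$, a Markov kernel $\tau$ on it, and a measurable map $L$ from $S$ to a finite set $\mathcal O$ of labels.

We write $[a]=L^{-1}(\{a\})$. Two LMCs are compared by forming their disjoint union. For probability measures we put $d_{\rm TV}(p,q)=\sup_A|p(A)-q(A)|$. Throughout, $0^0=1$.

**Definition 2 (Trace distance).** Let $P_k(s,\cdot)$ be the law on $\mathcal O^{k+1}$ of the labels at times $0,\dots,k$ of the chain started in $s$. The trace distance is $d_k(s_1,s_2)=d_{\rm TV}(P_k(s_1,\cdot),P_k(s_2,\cdot))$.

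A bound on $d_k$ applies to the satisfaction probability of every linear-time property with horizon $k$.

### 2.2 Approximate Probabilistic Bisimulation

For a relation $R$ on $S$, let $R(T)=\{t: sRt\text{ for some }s\in T\}$.

**Definition 3 ($\varepsilon$-bisimulation [2, 5]).** A reflexive and symmetric relation $R$ is an $\varepsilon$-bisimulation if $R(T)\in\Sigma$ for all $T\in\Sigma$, and if $sRt$ implies $L(s)=L(t)$ and

$$\tau(s,T)\le\tau(t,R(T))+\varepsilon\qquad\text{for all }T\in\Sigma.\tag{1}$$

Reflexivity is not required in [2], but adding the identity to $R$ preserves the other conditions.

**Theorem 1 ([2, Theorem 4]).** *If $s_1,s_2$ are related by an $\varepsilon$-bisimulation, then $d_k(s_1,s_2)\le1-(1-\varepsilon)^k\le k\varepsilon$ for all $k$.*

## 3 Recovery and Label Noise for LMCs

A *reference set* is a set $X\in\Sigma$ with $\tau(x,X)=1$ for all $x\in X$. One may always take $X=S$. When two LMCs are compared, one may take the states of just one of them, which weakens the conditions below.

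**Definition 4 ($(\varepsilon,\rho,\eta)$-bisimulation).** Let $0\le\varepsilon\le\rho\le1$ and $0\le\eta\le1/2$. An $\varepsilon$-bisimulation $R$ is an $(\varepsilon,\rho,\eta)$-bisimulation with reference set $X$ if, for all $x\in X$ and $y\in S$ with $L(x)=L(y)$,

$$\tau(y,T)\le\tau(x,R(T))+\rho\qquad\text{for all }T\in\Sigma,\tag{2}$$

$$\tau(y,[a])>0\ \Longrightarrow\ \tau(x,[a])\ge\eta\qquad\text{for all }a\in\mathcal O.\tag{3}$$

Every $\varepsilon$-bisimulation is an $(\varepsilon,1,0)$-bisimulation with reference set $S$.

**Definition 5 (Growth function).** For $k\ge1$, let $m$ be the largest integer $m\ge0$ with $k\eta^m\ge1$, and put

$$J=\sum_{j=0}^{m-1}\frac{\rho^{2j}}{\eta^{j+1}},\qquad \Gamma(k)=k\rho^m+\sqrt{kJ}.$$

If $m=0$, in particular if $\eta=0$, then $\Gamma(k)=k$. If $m\ge1$, then

$$\Gamma(k)\ge\sqrt{k/\eta}\ge\eta^{-(m+1)/2}.\tag{4}$$

### 3.1 Interpretation of the Parameters

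Condition (2) extends (1), with a larger tolerance, to states that share a label but need not be related. It holds whenever $d_{\rm TV}(\tau(x,\cdot),\tau(y,\cdot))\le\rho$ for such states, so it is weaker than a bound on Dobrushin's coefficient. Condition (3) concerns labels only. Transitions between individual states may have arbitrarily small probabilities.

If $R$ is an equivalence with finitely many measurable classes, then (1) and (2) bound the total variation between the distributions of the next class, by $\varepsilon$ and $\rho$ respectively. We use this to check the examples below.

For a finite LMC and a given $R$, the best $\rho$ is found by one maximum-flow computation per pair $(x,y)$ (cf. Lemma 1 in Appendix A). The best $\eta$ is found by inspection.

## 4 Recovery and Label Noise induce Sublinear Trace Distance

We can now state the main result.

**Theorem 2 (Trace distance under $(\varepsilon,\rho,\eta)$-bisimulation).** *Let $R$ be an $(\varepsilon,\rho,\eta)$-bisimulation with reference set $X$, and let $s_1\in X$ and $s_1Rs_2$. Then for all $k\ge1$,*

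$$d_k(s_1,s_2)\le\min\{1-(1-\varepsilon)^k,\ 60\,\varepsilon\,\Gamma(k)\}.$$

*Proof (Sketch).* The first term is Theorem 1. The second is proved in Appendices A and B, along the following lines.

We follow a path in $X$ and match the other run against it. At each step, mass of order $\varepsilon$ becomes unmatched. We keep track of this mass, and reweight the path so that it emits the labels that the unmatched mass would emit. By (3), this costs a factor of about $1/\eta$ per step. By (2), all but about a fraction $\rho$ of the mass can be matched again at each step.

Mass that has been unmatched for $j$ further steps thus carries a weight with mean about $\varepsilon\rho^j$ and maximum about $\varepsilon\rho^j\eta^{-j-1}$. The total weight is a martingale, so second moments add over time. This gives the term $\varepsilon\sqrt{kJ}$. Mass that stays unmatched for $m$ further steps is charged in full, which gives $\varepsilon k\rho^m$.

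One difficulty remains. Different states related to $x$ may match different parts of $\tau(x,\cdot)$, so there may be no common part for the path to follow. For a fixed set of traces, however, only two of these states matter: those that maximise and minimise its probability. The path follows the part of $\tau(x,\cdot)$ that both of them match. ∎

We have not optimised the constant 60. For numerical work the following form, from which Theorem 2 is derived, is preferable.

**Theorem 3.** *In the setting of Theorem 2, suppose $2\varepsilon<\eta$. Put $r=\min\{1,\rho+2\varepsilon\}$ and $h=\eta-2\varepsilon$. For every integer $b\ge1$,*

$$d_k(s_1,s_2)\le\sigma+2\sigma^2+4k\varepsilon r^b,$$

*where*

$$\sigma=\varepsilon\sqrt{18\,k\,K_b(r,h)},\qquad K_b(r,h)=\sum_{i,j=0}^{b-1}\frac{r^{i+j}}{h^{1+\min\{i,j\}}}.$$

*If $r^2<h$, letting $b\to\infty$ gives*

$$d_k(s_1,s_2)\le\sigma+2\sigma^2\quad\text{with}\quad\sigma=\varepsilon\sqrt{\frac{18\,k\,(1+r)}{(1-r)(h-r^2)}}.\tag{5}$$

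Next we show that Theorem 2 has the right order in all four parameters at once.

**Theorem 4.** *For all $0\le\varepsilon\le\rho\le1$ and $0\le\eta\le1/2$, there is an LMC with five states and two labels, with states $s_1,s_2$ satisfying the hypotheses of Theorem 2, such that for all $k\ge1$,*

$$d_k(s_1,s_2)\ge\tfrac1{4000}\min\{1,\varepsilon\Gamma(k)\}.$$

*Proof.* The states are $u_0,u_1,v_0,v_1,z$, with $L(u_a)=L(v_a)=a$ and $L(z)=1$. Let $\nu(1)=\eta$ and $\nu(0)=1-\eta$. The transition probabilities are as follows.

| | to $u_c$ | to $v_c$ | to $z$ |
|---|---|---|---|
| from $u_a$ | $\nu(c)$ | $0$ | $0$ |
| from $v_a$ | $0$ | $(1-\varepsilon)\nu(c)$ | $\varepsilon$ |
| from $z$ | $0$ | $(1-\rho)\nu(c)$ | $\rho$ |

Let $R$ have the classes $\{u_0,v_0\}$, $\{u_1,v_1\}$ and $\{z\}$. Take $X=\{u_0,u_1\}$, $s_1=u_0$ and $s_2=v_0$. The next-class distributions of $v_a$ and $z$ are at distance $\varepsilon$ and $\rho$, respectively, from that of any state in $X$. This gives (1) and (2), and (3) holds because $\eta\le1/2$. The lower bound on $d_k$ is proved in Appendix C by counting runs of ones. ∎

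Theorems 2 and 4 give the table in Section 1. Indeed, fix $\rho,\eta>0$ and let $k$ grow. Then $\eta^{-m}=\Theta(k)$, so $k\rho^m=\Theta(k^\theta)$. According as $\rho^2<\eta$, $\rho^2=\eta$ or $\rho^2>\eta$, the exponent $\theta$ is below, equal to or above $1/2$, and $J$ is of order $1$, $\log k$ or $k^{2\theta-1}$. If $\rho=1$ or $\eta=0$, then $\Gamma(k)\ge k$. Hence neither recovery nor label noise alone gives sublinear growth.

The same LMC shows the limits of coupling arguments. Call a coupling of two runs *step-by-step* if, given the joint past, each run moves according to $\tau$.

**Theorem 5.** *In the LMC of Theorem 4, under every step-by-step coupling of the runs from $s_1$ and $s_2$, the labels differ within $k$ steps with probability at least $1-(1-\varepsilon/2)^k$.*

*Proof.* Whatever the past, the next label is 1 with probability $\eta$ in the first run, and with probability at least $\eta+\varepsilon(1-\eta)\ge\eta+\varepsilon/2$ in the second. ∎

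For fixed $0<\rho<1$ and $\eta>0$, take $k=\lceil1/\varepsilon\rceil$ and let $\varepsilon\to0$. Every such coupling then fails with probability bounded away from zero, whereas $d_k\to0$ by Theorem 2.

## 5 Application to Model Checking of Continuous-State LMCs

We use the abstraction of [2, Theorem 7]. Let $\mathcal M^C$ be a concrete LMC. Partition its states into nonempty measurable cells $P_1,\dots,P_N$, on each of which the label is constant. Suppose that

$$|\tau^C(s,U)-\tau^C(t,U)|\le\varepsilon\tag{6}$$

whenever $s,t$ share a cell and $U$ is a union of cells. Choose $z_i\in P_i$. The abstract LMC $\mathcal M^A$ has states $1,\dots,N$, labels $L^C(z_i)$, and transition probabilities $\tau^A(i,j)=\tau^C(z_i,P_j)$.

Let $\rho_A$ be the largest total variation between the next-state distributions of two equally labelled states of $\mathcal M^A$. Let $\rho_C$ be the corresponding supremum for $\mathcal M^C$.

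**Theorem 6.** *Suppose that from every abstract state, every label occurring in $\mathcal M^A$ has next-step probability at least $\eta$, where $\eta\le1/2$. Then Theorems 2 and 3 apply to each abstract state $i$ and each $s\in P_i$, both with $\rho=\min\{1,\rho_A+\varepsilon\}$ and with $\rho=\max\{\varepsilon,\rho_C\}$.*

*Proof.* In the disjoint union, let $R$ have the classes $P_i\cup\{i\}$, and let $X=\{1,\dots,N\}$. State $i$ has the same next-class distribution as $z_i$. Thus (6) gives (1), and (2) holds with $\rho_C$. The next-class distribution of a state in $P_j$ is within $\varepsilon$ of that of $j$, so (2) also holds with $\rho_A+\varepsilon$. Both models use the same labels, which gives (3). ∎

With the first choice of $\rho$, both new parameters are read off the finite model. Nothing beyond (6) has to be proved about the concrete one.

For a kernel on a bounded subset of $\mathbb R^d$ whose density is uniformly Lipschitz in the current state, (6) can be achieved with $O(\varepsilon^{-d})$ cells [2, Theorem 8]. Theorem 1 then certifies accuracy $\alpha$ at horizon $k$ with $O((k/\alpha)^d)$ cells. Suppose also that $\rho_C\le\rho$ for a fixed $\rho\in(0,1)$, and that every label has next-step probability at least $\eta>0$ from every concrete state. Then $O((\Gamma(k)/\alpha)^d)$ cells suffice. When $\rho^2<\eta$, the factor $k^d$ becomes $k^{d/2}$.

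## 6 Case Study

**Concrete Model.** We modify the weather model of [2, Section 6]. In the original, the probability of rain can vanish, so $\eta=0$ and our results give no gain.

A state consists of a rain indicator, which is its label, and a humidity $H\in[0,1)$. In our version it rains on the next day with probability $(1+H)/3$. As in [2], the next humidity is uniform on $[0,(1+H)/2)$ after rain, and uniform on $[H/2,1)$ otherwise. The next state therefore has constant density $2/3$ on

$$\big(\{1\}\times[0,\tfrac{1+H}2)\big)\ \cup\ \big(\{0\}\times[\tfrac H2,1)\big).$$

The kernels at humidities $H\ne H'$ are at total variation $|H-H'|/3$. Their relative entropy is infinite in both directions.

**Synthesis of the Abstract Model.** We cut the humidity range into $N$ equal intervals, which gives $2N$ cells. Then (6) holds with $\varepsilon=1/(3N)$, and Theorem 6 applies with $\rho=\eta=1/3$. This lies in the square-root regime.

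**Computation of the Error Bounds.** For $N=10^5$, formula (5) has $\sigma\le12.73\,\varepsilon\sqrt k$. The resulting bounds on $d_k$, rounded up, are as follows.

| Horizon $k$ | $10^3$ | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|---|
| Theorem 1 | 0.0034 | 0.033 | 0.29 | 0.97 |
| Formula (5) | 0.0014 | 0.0043 | 0.014 | 0.047 |

## 7 Other Notions of Recovery

One might try to replace (2) by rapid mixing of the two chains, or by closeness of the next-label distributions. Even together, and with label noise, these do not prevent linear growth. The example perturbs a construction that goes back to Blackwell [3].

**Theorem 7.** *Let $0<\beta<1/2$ and $0\le\varepsilon\le1/2$. There are two four-state LMCs with two labels and with $\varepsilon$-bisimilar states $s_1,s_2$ such that:*

1. *from every state, each next label has probability within $\beta$ of $1/2$;*
2. *in each LMC, the state distribution after two steps does not depend on the initial state;*
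3. *$d_k(s_1,s_2)\ge\beta\,(1-(1-2\varepsilon)^k)$ for all $k\ge1$.*

*Proof.* Both chains have states $(c,a)\in\{0,1\}^2$ with label $a$, and start in $(0,0)$. They move from $(c,a)$ to $(c',c\oplus c'\oplus e)$, where $c'$ and $e$ are fresh independent bits. The bit $c'$ is 1 with probability $1/2+\beta$. The bit $e$ is 0 in the first chain, and is 1 with probability $\varepsilon$ in the second. Relating the two copies of each state gives an $\varepsilon$-bisimulation, and items 1 and 2 are immediate.

The parity of the labels at times $1,\dots,k$ is $c_k\oplus e_1\oplus\dots\oplus e_k$. It is odd with probability $1/2+\beta$ in the first chain, and with probability $1/2+\beta(1-2\varepsilon)^k$ in the second. ∎

## 8 Conclusions and Extensions

We have determined, up to absolute constants, the largest trace distance compatible with an $(\varepsilon,\rho,\eta)$-bisimulation. The linear rate of [2] is the boundary case $\rho=1$ or $\eta=0$. For all other fixed parameters the exponent of the horizon is below one, and it equals $1/2$ when $\rho^2<\eta$.

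The optimal constants remain open. It would also be useful to treat models in which (2) and (3) hold only at most of the states visited, such as the original weather model of [2].

## Appendix A. Proof of Theorem 3

We write $|\nu|$ for the total mass of a nonnegative measure $\nu$. We use the familiar flow form of (1), cf. [5].

**Lemma 1.** *Let $p,q$ be distributions on a finite set, $R$ a symmetric relation on it, and $\alpha\in[0,1]$. Suppose $q(T)\le p(R(T))+\alpha$ for all $T$. Then there is a nonnegative measure on $R$ of mass $1-\alpha$ whose first marginal is at most $p$ and whose second marginal is at most $q$.*

*Proof.* Take two copies of the set. Join a source to each $y$ in one copy with capacity $q(y)$. Join $y$ to each related $x$ in the other copy with infinite capacity, and join $x$ to a sink with capacity $p(x)$. Consider a finite cut, and let $T$ be the set of nodes $y$ on its source side. Its capacity is at least $1-q(T)+p(R(T))\ge1-\alpha$. Take a maximum flow and scale it to value $1-\alpha$. ∎

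**Main Proof.** In Steps 1–5, $S$ is finite. Step 6 removes this restriction. Put $\delta=2\varepsilon$.

**Step 1: value functions.** Fix $\mathrm{TRACE}\subseteq\mathcal O^{k+1}$. Let $f^+$ be its indicator, and let $f^-=1-f^+$. For a word $w$ of length at most $k+1$ and a state $y$ whose label is the last letter of $w$, define

$$g^\pm(w,y)=\begin{cases}f^\pm(w)&\text{if $w$ has length }k+1,\\ \sum_{y'}\tau(y,y')\,g^\pm(wL(y'),y')&\text{otherwise,}\end{cases}$$

and put $V^\pm(w,x)=\max\{g^\pm(w,y):xRy\}$. All these values lie in $[0,1]$. Let $w_0=L(s_1)$. Since $s_1Rs_2$ and $s_1Rs_1$,

$$P_k(s_2,\mathrm{TRACE})-P_k(s_1,\mathrm{TRACE})\le V^+(w_0,s_1)+V^-(w_0,s_1)-1.\tag{7}$$

**Step 2: a reference kernel.** Fix $x\in X$ and a word $w$ of length at most $k$ ending in $L(x)$. Let $y^\pm$ attain $V^\pm(w,x)$. Apply Lemma 1 to $p=\tau(x,\cdot)$, $q=\tau(y^\pm,\cdot)$ and $\alpha=\varepsilon$. This gives measures $\omega^\pm$ on $R$ whose first marginals $p^\pm\le\tau(x,\cdot)$ have mass $1-\varepsilon$.

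The measure $\min\{p^+,p^-\}$ has mass at least $1-\delta>0$. Let $C=C_{w,x}$ be its normalisation. Then $(1-\delta)C\le p^\pm\le\tau(x,\cdot)$. Hence $C(X)=1$ and

$$\tau(x,T)\le C(T)+\delta\qquad\text{for all }T.\tag{8}$$

The kernel $C$ is common to both signs. We now fix one sign and drop it from $f,g,V$.

Scale down the rows of $\omega^\pm$ so that its first marginal becomes $(1-\delta)C$. Let $\mu$ be $\tau(y^\pm,\cdot)$ minus the resulting second marginal. Then $\mu\ge0$ and $|\mu|=\delta$. Since $g(wL(y'),y')\le V(wL(x'),x')$ whenever $x'Ry'$,

$$V(w,x)\le(1-\delta)\sum_{x'}C(x')V(wL(x'),x')+\sum_{y'}\mu(y')g(wL(y'),y').\tag{9}$$

Next let $y$ be any state with $L(y)=L(x)$. By (2) and (8), $\tau(y,T)\le C(R(T))+r$ for all $T$. Apply Lemma 1 to $C$, $\tau(y,\cdot)$ and $r$. Write the first marginal as $\phi_yC$ with $0\le\phi_y\le1$, and let $\mu_y$ be $\tau(y,\cdot)$ minus the second marginal. Then $|\phi_yC|=1-r$, $|\mu_y|=r$, and

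$$g(w,y)\le\sum_{x'}\phi_y(x')C(x')V(wL(x'),x')+\sum_{y'}\mu_y(y')g(wL(y'),y').\tag{10}$$

By (3) and (8), every label $a$ charged by $\mu$ or by some $\mu_y$ satisfies $C([a])\ge h$.

**Step 3: weights along a reference path.** Let $x_0=s_1$. For $n<k$, draw $x_{n+1}$ from $C_{w_n,x_n}$ and set $w_{n+1}=w_nL(x_{n+1})$. Let $\mathbb E_n$ denote expectation given $x_0,\dots,x_n$. In the step from $n$ to $n+1$, the objects $C,\mu,\phi_y,\mu_y$ are those attached to $(w_n,x_n)$.

For a measure $\nu$ that charges only labels with $C([a])\ge h$, define the random measure

$$\langle\nu\rangle(y')=\frac{\nu(y')\,\mathbf 1\{L(y')=L(x_{n+1})\}}{C([L(x_{n+1})])}.$$

It is carried by states with label $L(x_{n+1})$, and

$$\mathbb E_n\langle\nu\rangle=\nu,\qquad|\langle\nu\rangle|\le|\nu|/h.\tag{11}$$

We define a matched weight $I_n$, measures $D_{n,j}$ of unmatched weight of age $j$ for $0\le j<b$, and a discarded weight $F_n$. Start from $I_0=1$, $D_{0,j}=0$ and $F_0=0$, and set

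$$\begin{aligned}
I_{n+1}&=(1-\delta)I_n+M_{n+1},\qquad M_{n+1}=\sum_{j,y}D_{n,j}(y)\,\phi_y(x_{n+1}),\\
D_{n+1,0}&=\langle I_n\mu\rangle,\\
D_{n+1,j+1}&=\Big\langle\sum_yD_{n,j}(y)\,\mu_y\Big\rangle\qquad(0\le j\le b-2),\\
F_{n+1}&=F_n+r\,|D_{n,b-1}|.
\end{aligned}$$

Put $A_n=\sum_j|D_{n,j}|$ and

$$Z_n=I_n+A_n+F_n,\qquad G_n=I_nV(w_n,x_n)+\sum_{j,y}D_{n,j}(y)\,g(w_n,y)+F_n.$$

We have $\mathbb E_nM_{n+1}=(1-r)A_n$ and, by (11), $\mathbb E_nA_{n+1}=\delta I_n+r(A_n-|D_{n,b-1}|)$. Hence $Z$ is a nonnegative martingale with $Z_0=1$.

Apply (9) to the first term of $G_n$ and (10) to the second. For age $b-1$, bound the last sum in (10) by $r$. With (11) this gives $G_n\le\mathbb E_nG_{n+1}$, so $G$ is a submartingale. Also $G_n\le Z_n$.

Since $\mathbb EI_n\le\mathbb EZ_n=1$, we obtain

$$\mathbb E|D_{n,j}|\le\delta r^j,\qquad\mathbb EF_k\le k\delta r^b.\tag{12}$$

**Step 4: the second moment.** Let $\zeta$ be the first $n\le k$ with $I_n>2$, and let $\zeta=k$ if there is none. We have $D_{n,j}=0$ for $j\ge n$. For $j<n$, repeated use of (11) gives $|D_{n,j}|\le I_{n-j-1}\delta r^jh^{-j-1}$. Thus

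$$|D_{n,j}|\le2\delta r^jh^{-j-1}\qquad\text{on }\{n\le\zeta\}.$$

In each product $|D_{n,i}|\,|D_{n,j}|$, use this bound for the smaller age and (12) for the larger. This yields

$$\mathbb E\big[A_n^2\,\mathbf 1\{n\le\zeta\}\big]\le2\delta^2K_b(r,h).\tag{13}$$

Both $I_n$ and $F_{n+1}$ are determined at time $n$, so

$$Z_{n+1}-Z_n=(A_{n+1}-\mathbb E_nA_{n+1})+(M_{n+1}-\mathbb E_nM_{n+1}).$$

The first bracket has conditional second moment at most $\mathbb E_nA_{n+1}^2$. The second has conditional second moment at most $A_n^2/4$, because $0\le M_{n+1}\le A_n$. The event $\{n<\zeta\}=\{n+1\le\zeta\}$ is determined at time $n$. Minkowski's inequality and (13) therefore give

$$\mathbb E\big[(Z_{n+1}-Z_n)^2\,\mathbf 1\{n<\zeta\}\big]\le\tfrac94\cdot2\delta^2K_b(r,h)=18\varepsilon^2K_b(r,h).$$

Martingale increments are orthogonal, so $\mathbb E(Z_\zeta-1)^2\le\sigma^2$.

**Step 5: conclusion for finite $S$.** Since $\mathbb EZ_\zeta=1$, we have $\mathbb E(Z_\zeta-1)^+=\frac12\mathbb E|Z_\zeta-1|\le\sigma/2$. Since $\zeta<k$ implies $Z_\zeta>2$, we have $\mathbb P[\zeta<k]\le\sigma^2$.

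If $\zeta=k$, then $G_\zeta\le Z_kf(w_k)+F_k$. If $\zeta<k$, then $G_\zeta\le Z_\zeta$. In both cases

$$G_\zeta\le f(w_k)+(Z_\zeta-1)^++\mathbf 1\{\zeta<k\}+F_k.$$

Optional stopping and (12) now give, for either sign,

$$V^\pm(w_0,s_1)=G_0\le\mathbb EG_\zeta\le\mathbb Ef^\pm(w_k)+\sigma/2+\sigma^2+2k\varepsilon r^b.$$

The law of $w_k$ is the same for both signs, so $\mathbb Ef^+(w_k)+\mathbb Ef^-(w_k)=1$. Add the two inequalities, use (7), and maximise over $\mathrm{TRACE}$. This proves the bound for finite $S$.

**Step 6: general state spaces.** Fix $\gamma>0$ with $2(\varepsilon+2\gamma)<\eta$. We choose finite measurable partitions $\mathcal Q_k,\dots,\mathcal Q_0$ of $S$, in this order, into nonempty cells. Each refines the partition generated by $X$ and the sets $[a]$. For $n<k$ we also require

$$|\tau(s,U)-\tau(t,U)|\le\gamma\tag{14}$$

whenever $s,t$ share a cell of $\mathcal Q_n$ and $U$ is a union of cells of $\mathcal Q_{n+1}$. This is possible because it involves only finitely many bounded measurable functions $\tau(\cdot,U)$. Choose a point $z_B$ in each cell $B$.

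Define a finite LMC with states $(n,B)$, for $B\in\mathcal Q_n$, labelled $(n,L(z_B))$. For $n<k$, it moves from $(n,B)$ to $(n+1,B')$ with probability $\tau(z_B,B')$. All states of level $k$ move to an absorbing state $\bot$ with a fresh label. The reference set consists of $\bot$ and the states $(n,B)$ with $B\subseteq X$. Let $\hat R$ relate $\bot$ to itself, and relate $(n,B)$ to $(n,B')$ when $sRt$ for some $s\in B$ and $t\in B'$.

The relation $\hat R$ is reflexive, symmetric and preserves labels. Identify sets of states of level $n+1$ with unions $U$ of cells. Then $R(U)\subseteq\hat R(U)$. For $s,t$ as above, (1) and (14) give

$$\tau(z_B,U)\le\tau(s,U)+\gamma\le\tau(t,\hat R(U))+\varepsilon+\gamma\le\tau(z_{B'},\hat R(U))+\varepsilon+2\gamma.$$

Conditions (2) and (3) are inherited by applying them to the points $z_B$. At level $k$ and at $\bot$ all conditions are trivial. So $\hat R$ is an $(\varepsilon+2\gamma,\max\{\rho,\varepsilon+2\gamma\},\eta)$-bisimulation.

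Let $\hat g^+$ be the function of Step 1 for the finite LMC, ignoring the level in the labels. Define $g^+$ for the original LMC with integrals in place of sums. Backward induction with (14) gives

$$|g^+(w,s)-\hat g^+(w,(n,B))|\le(k-n)\gamma$$

for $s\in B\in\mathcal Q_n$ and $w$ of length $n+1$ ending in $L(s)$. Hence $d_k(s_1,s_2)$ exceeds the trace distance of the corresponding states of level 0 by at most $2k\gamma$. Apply the finite case and let $\gamma\to0$. The bound is continuous in $\varepsilon$ and $\rho$, so it holds for the original LMC.

Finally, if $r^2<h$, then $r^b\to0$ and

$$K_b(r,h)\to\frac{1+r}{1-r}\sum_{i\ge0}\frac{r^{2i}}{h^{i+1}}=\frac{1+r}{(1-r)(h-r^2)},$$

which gives (5). ∎

## Appendix B. Proof of Theorem 2

Write $\Gamma=\Gamma(k)$ and $d_k=d_k(s_1,s_2)$. By Theorem 1, it remains to show $d_k\le60\varepsilon\Gamma$. If $m=0$, then $\Gamma=k$ and Theorem 1 suffices. If $\varepsilon\Gamma\ge1/60$, the claim is trivial. So assume $m\ge1$ and $\varepsilon\Gamma<1/60$. By (4) and $\eta\le1/2$,

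$$\frac{2m\varepsilon}{\eta}\le\frac{m\,2^{-(m-1)/2}}{30}\le\frac1{20}.$$

In particular, Theorem 3 applies. Take $b=m$. If $\sigma\le1/2$, then $\sigma+2\sigma^2\le2\sigma$, and otherwise $2\sigma>1$. In either case

$$d_k\le2\sigma+4k\varepsilon r^m.$$

Let $\bar\rho=\max\{\rho,\eta\}$, and let $\bar J,\bar\Gamma$ be defined with $\bar\rho$ in place of $\rho$. We have $r\le\bar\rho(1+2\varepsilon/\eta)$ and $h=\eta(1-2\varepsilon/\eta)$. So for $0\le j\le m$,

$$r^j\le1.06\,\bar\rho^{\,j},\qquad h^{-j}\le1.06\,\eta^{-j}.$$

It follows that $K_m(r,h)\le1.2\,K_m(\bar\rho,\eta)$.

Put $t_j=\bar\rho^{\,j}\eta^{-(j+1)/2}$. Using $t_it_j\le(t_i^2+t_j^2)/2$ and

$$\sum_{l\in\mathbb Z}2^{-|l|/2}=3+2\sqrt2<6,\tag{15}$$

we obtain

$$K_m(\bar\rho,\eta)=\sum_{i,j<m}t_it_j\,\eta^{|i-j|/2}\le6\sum_{j<m}t_j^2=6\bar J.$$

Therefore

$$d_k\le2\varepsilon\sqrt{18\cdot7.2\,k\bar J}+4.24\,\varepsilon k\bar\rho^{\,m}\le23\,\varepsilon\bar\Gamma.$$

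If $\rho\ge\eta$, then $\bar\Gamma=\Gamma$ and we are done. Otherwise $\bar\rho=\eta$, so $\bar J\le2/\eta$ and $k\eta^m\le\min\{k,1/\eta\}\le\sqrt{k/\eta}$. By (4), $\bar\Gamma\le(1+\sqrt2)\Gamma$. The claim follows from $23(1+\sqrt2)<60$. ∎

## Appendix C. Proof of the Lower Bound in Theorem 4

Let $Y_1,\dots,Y_k$ be Bernoulli variables with mean $\eta$, and let $U_1,\dots,U_k$ be uniform on $[0,1)$, all independent. Put $B_0=0$. Let $B_n=1$ if $U_n<\varepsilon$, or if $B_{n-1}=1$ and $U_n<\rho$. Otherwise let $B_n=0$.

After the initial label, the trace from $s_1$ is distributed as $Y$. Because $\varepsilon\le\rho$, the trace from $s_2$ is distributed as the coordinatewise maximum $Y\vee B$, with $B$ marking the visits to $z$.

**Step 1: a weighted count of runs.** Put $c_j=\rho^j\eta^{-j-1}/\sqrt{kJ}$ for $0\le j<m$, and $c_m=1$. Writing $\Gamma=\Gamma(k)$, we have

$$\sum_{j=0}^mc_j\rho^j=\frac\Gamma k,\qquad k\sum_{j=0}^mc_j^2\eta^{j+1}\le2,\qquad\sum_{j=0}^mc_j\le\frac52.\tag{16}$$

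The first two claims follow from the definition of $J$ and from $k\eta^{m+1}<1$. For the third, the Cauchy–Schwarz inequality gives $\sum_{j<m}c_j\le(k^{-1}\sum_{j<m}\eta^{-j-1})^{1/2}\le\sqrt2$.

Note that $2m\le2^m\le k$. For $y\in\{0,1\}^k$ define the nondecreasing function

$$\Lambda(y)=\sum_{i=1}^{k-m}\sum_{j=0}^mc_j\,y_iy_{i+1}\cdots y_{i+j}.$$

In $\Lambda(Y)$, products over disjoint index intervals are independent. For overlapping intervals $W,W'$, the covariance of the products is at most

$$\eta^{|W\cup W'|}\le\eta^{|W|/2}\,\eta^{|W'|/2}\,2^{-|W\triangle W'|/2}.$$

Here $|W\triangle W'|$ is the distance between the left endpoints plus the distance between the right endpoints. By (15), for fixed $W$ the factors $2^{-|W\triangle W'|/2}$ sum to at most 36. Using $tt'\le(t^2+t'^2)/2$ and (16), we get

$$\operatorname{Var}\Lambda(Y)\le36\,k\sum_{j=0}^mc_j^2\eta^{j+1}\le72.\tag{17}$$

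**Step 2: the runs created by $B$.** Let $\varepsilon'=\min\{\varepsilon,1/\Gamma\}$, and put

$$\xi_i=\sum_{j=0}^mc_j\,\mathbf 1\{U_i<\varepsilon',\ U_{i+1}<\rho,\dots,U_{i+j}<\rho\},\qquad\Xi=\sum_{i=1}^{k-m}\xi_i.$$

By (16), $\lambda:=\mathbb E\Xi=(k-m)\varepsilon'\Gamma/k$ satisfies $\frac12\min\{1,\varepsilon\Gamma\}\le\lambda\le1$.

The variables $\xi_i$ and $\xi_{i'}$ are independent when $|i-i'|>m$. Also $\xi_i\le\frac52\mathbf 1\{U_i<\varepsilon'\}$, and $\xi_{i'}$ is independent of $U_i$ when $i<i'$. Hence $\mathbb E\xi_i^2\le\frac52\mathbb E\xi_i$, and $\mathbb E\xi_i\xi_{i'}\le\frac52\varepsilon'\,\mathbb E\xi_{i'}$ for $i<i'$. By (4), $m\varepsilon'\le m2^{-(m+1)/2}\le3/4$. Therefore

$$\mathbb E\Xi^2\le\lambda^2+\tfrac52(1+2m\varepsilon')\lambda\le8\lambda.$$

Since $\min\{t,4\}\ge t-t^2/16$ for all $t\ge0$,

$$\mathbb E\min\{\Xi,4\}\ge\lambda/2.\tag{18}$$

**Step 3: the test.** On the event in the $j$-th term of $\xi_i$, we have $B_i=\dots=B_{i+j}=1$. If moreover $Y_i=0$, the corresponding term of $\Lambda$ rises from 0 to $c_j$ when $Y$ is replaced by $Y\vee B$. No term decreases, so

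$$\Lambda(Y\vee B)-\Lambda(Y)\ge\Xi-\sum_i\xi_iY_i.$$

Condition on $U$. The last sum has mean at most $\Xi/2$. By Markov's inequality, the left side is at least $\Xi/4$ with probability at least $1/3$. Let $e=\mathbb E\Lambda(Y)$. By (17) and Chebyshev's inequality, $|\Lambda(Y)-e|\le27$ with probability at least $8/9$. So both events hold with conditional probability at least $2/9$.

Let $\psi$ be 0 below $e-27$, 1 above $e+28$, and linear in between. The difference $\psi(\Lambda(Y\vee B))-\psi(\Lambda(Y))$ is always nonnegative. When both events hold, it is at least $\min\{\Xi/4,1\}/55$. Since $\psi\circ\Lambda$ takes values in $[0,1]$, (18) gives

$$d_k(s_1,s_2)\ge\mathbb E\big[\psi(\Lambda(Y\vee B))-\psi(\Lambda(Y))\big]\ge\frac29\cdot\frac{\mathbb E\min\{\Xi,4\}}{220}\ge\frac{\lambda}{1980}\ge\frac{\min\{1,\varepsilon\Gamma\}}{3960}.\qquad∎$$
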